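\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

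\title{A Nearly Optimal Randomized Sampling Guarantee\\ for Logistic Regression with Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression is often fitted on a random sample of the observations, in the hope that the estimated probabilities will be close to those of the full data. Chowdhury and Ramuhalli stated that $O(d/\ve^2)$ observations always suffice for $d$ predictors and accuracy $\ve$. We show that this is false: on worst-case binary designs, every algorithm needs $d^{\Omega(d)}$ labels for constant accuracy. Our main result is that a little noise in the design restores their rate. Take any binary data matrix, flip each entry independently with a fixed probability, and then let an adversary choose the labels. We prove that the maximum likelihood estimator on a sample of size
$O(d\ve^{-2}\log^3(1/\ve))+(1/\ve)^{O(\log\log(1/\ve))}$
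matches the full data probabilities to root mean square error $\ve$. The bound does not depend on the number of observations, the norm of the estimator, any condition number, or the complexity measure $\mu$ of the coreset literature. Both terms are necessary, up to the logarithmic factor and the constant in the exponent, even for adaptive algorithms. The upper bound extends to bounded integer predictors and to continuous noise, where the second term becomes polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logistic regression is the standard model for the probability of a binary outcome. In risk scoring, propensity weighting and calibration, the object of interest is the vector of probabilities that it assigns to the observations.

Let $X\in\R^{n\times(d+1)}$ be a data matrix whose rows $x_i$ consist of a leading $1$ followed by $d$ predictors, and let $y\in\{0,1\}^n$ be the labels. With $\sigma(z)=1/(1+e^{-z})$, the probability and the loss of observation $i$ are
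\[
p_i(\beta)=\sigma(\beta^\ts x_i),\qquad
\ell_i(\beta)=\log\bigl(1+e^{\beta^\ts x_i}\bigr)-y_i\,\beta^\ts x_i .
\]
The maximum likelihood estimator (MLE) $\beta^*$ minimizes $\sum_i\ell_i(\beta)$. Its \emph{estimated probabilities} $p^*=p(\beta^*)$ satisfy
\begin{equation}\label{eq:normal}
X^\ts(y-p^*)=0 .
\end{equation}
We assume that $\beta^*$ exists, and we assume nothing else about $y$.

When $n\gg d$, it may be too expensive to process all rows or to acquire all labels. This led Chowdhury and Ramuhalli \cite{CR} to the following question: \emph{how many labels are needed to approximate all $n$ estimated probabilities, and can this number be independent of the labels themselves?} They state that the MLE $\hat\beta$ of $O(d/\ve^2)$ rows sampled by leverage scores satisfies, with constant probability,
\begin{equation}\label{eq:relative}
\|p(\hat\beta)-p^*\|_2\le\ve\,\|y-p^*\|_2 .
\end{equation}
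Their argument has a gap. The lower-bound lemma in their Section~3 uses $\min_{z\ne0}\|U^\ts z\|_2/\|z\|_2=1$, where $U$ holds the left singular vectors of $X$. For a tall matrix this minimum is $0$. We will see that the statement itself fails, so the question remains to be answered.

\subsection{Our Contribution}\label{sec:contrib}

We study the guarantee
\begin{equation}\label{eq:goal}
\|p(\hat\beta)-p^*\|_2\le\ve\sqrt n .
\end{equation}
It is implied by eqn.~\eqref{eq:relative}, and it gives back eqn.~\eqref{eq:relative} when $\ve$ is scaled by the root mean square residual. We work in the framework of smoothed analysis \cite{ST}. An adversary picks a binary matrix, each predictor entry is flipped independently with probability $q$, and the adversary then picks $y$ after seeing the result $X$. The target $p^*$ is the full data fit to $(X,y)$. With $K=q^{-1}\log(1/\ve)$, we prove that
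\begin{equation}\label{eq:headline}
s=O\Bigl(\frac{d\log^3(1/\ve)}{q\,\ve^2}\Bigr)+K^{O(K)}
\end{equation}
sampled rows suffice. In more detail:

\begin{itemize}
\item \textbf{A guarantee for all labels} (Theorem~\ref{thm:main}, Corollary~\ref{cor:flip}). The algorithm is that of \cite{CR}, with the leverage scores averaged with the uniform distribution. The model may be misspecified, the data may be arbitrarily close to separable, and the predictors may be strongly correlated. None of this enters the sample size. The term that is superpolynomial in $1/\ve$ is additive and independent of $d$, so in high dimension the rate proposed in \cite{CR} is correct up to logarithms.

\item \textbf{A nearly matching lower bound} (Theorem~\ref{thm:lower}). Every algorithm, adaptive or not, needs $\Omega(d/\ve^2)+K^{\Omega(K)}$ labels when $d\ge K$. For fixed $q$, the answer to the question above is therefore
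\[
\widetilde\Theta(d/\ve^2)+(1/\ve)^{\Theta(\log\log(1/\ve))}.
\]
Without noise, $d^{\Omega(d)}$ labels are needed for constant $\ve$. This refutes the guarantee of \cite{CR}.

\item \textbf{Other designs.} The upper bound uses a single Fourier condition on the design. It covers bounded integer predictors and sparse Markov random fields. It also covers bounded real matrices with continuous noise, for which the additive term is polynomial in $1/\ve$ (Remark~\ref{rem:cont}).
\end{itemize}

Like \cite{CR}, we reduce the analysis to two structural conditions on the sample. The natural approach is to test the sampled normal equations against $\hat\beta-\beta^*$, but this vector has no a priori bound. We replace it by a vector with the same sign on every possible row. After scaling, the replacement is the sum of a vector from a short fixed list, a sparse vector and a short vector. Only the short vector ranges over all $d$ dimensions, and only the sparse one can be very large. This separation is what makes the two terms of eqn.~\eqref{eq:headline} add rather than multiply.

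\subsection{Prior Work}

Coresets for logistic regression \cite{MSSW,MMR,MO} approximate the loss within a factor $1\pm\ve$. Their size depends on a complexity measure $\mu$ of the labeled data, and the bound of Munteanu and Omlor \cite{MO} is $\widetilde O(\mu d/\ve^2)$. By Pinsker's inequality this yields eqn.~\eqref{eq:goal} with $\widetilde O(\mu d/\ve^4)$ rows. In our model $\mu$ is unbounded, because the labels can be nearly separable. One can avoid $\mu$ by regularizing \cite{AMOP}, which changes the target. Statistical analyses of subsampling are asymptotic \cite{WZM} or involve condition numbers \cite{AYZW}.

The closest statistical results concern the MLE under a random design. Telgarsky, Dud\'ik and Schapire \cite{TDS} prove that the estimated probabilities are consistent, at rates that depend on the joint distribution of predictors and labels. Chardon, Lerasle and Mourtada \cite{CLM} obtain nearly sharp risk bounds for misspecified models from $\widetilde O(Bd+B^2)$ observations, where $B=\max\{e,\|\beta^*\|_2\}$. They need the design to behave like a Gaussian near the decision boundary, and they show that for uniform binary predictors this can fail once $B$ exceeds a constant. The general bound in that situation is $e^{O(B)}d$ \cite{CLL}. A sample size independent of $B$ is known when the labels follow the logistic model \cite{CKSV}.

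The step that fails in \cite{CR} asserts that the vector $X^\ts p(\beta)$ determines $p(\beta)$ stably. For threshold functions on the uniform cube, statements of this kind are known as robust Chow theorems \cite{Gol,OS,DDFS}. The theorem of De, Diakonikolas, Feldman and Servedio \cite{DDFS} leads to a sample size of the product form $d\cdot\exp(O(\log^3(1/\ve)))$ for that one design. Our Lemma~\ref{lem:clip} is a tool of the same type. We prove it from scratch because we need dependent predictors, control of values as well as signs, and a sparse modification. Its ingredients are Esseen's inequality \cite{Ess}, ideas from inverse Littlewood--Offord theory \cite{TV,NV}, and the vertex argument of Muroga, Toda and Takasu \cite{MTT}. As in \cite{DDFS}, the superpolynomial lower bound comes from H{\aa}stad's threshold function \cite{Has}.

\subsection{Notations}

Vectors in $\R^{d+1}$ are indexed by $0,\dots,d$. For an integer $M\ge1$, the rows of $X$ lie in $\cB=\{1\}\times\{-M,\dots,M\}^d$. We write
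\[
\|a\|_\T^2=\sum_{j=1}^d\dist(a_j,2\pi\Z)^2,\qquad z_-=\max\{-z,0\}.
\]
The uniform distribution on the observations is $P_X$, and $\E_X$ is its expectation. We put
\[
r=y-p^*,\qquad \rho^2=\E_Xr^2,\qquad \cL^*=\E_X\ell(\beta^*).
\]
We often use the inequality $|y_i-p_i(\beta)|\le\ell_i(\beta)$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. Three constants $C_1$, $c_0$, $C_0$ are fixed once, in this order, with $C_1,C_0$ large and $c_0$ small. The unnamed constants in Section~\ref{sec:proof} do not depend on $c_0$ or $C_0$.

\section{Our Approach}\label{sec:approach}

\subsection{Diffuse Designs}\label{sec:diffuse}

For finite measures $P,P'$, write $P\approx_\gamma P'$ if
\[
P(H)\le4P'(H)+\gamma\qquad\text{and}\qquad P'(H)\le4P(H)+\gamma
\]
for every intersection $H$ of at most three open or closed halfspaces.

\begin{definition}
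Let $0<\eta\le1/4$. A distribution $\cD$ on $\cB$ is \emph{$\eta$-diffuse} if
\begin{equation}\label{eq:diffuse}
\bigl|\E_\cD\, e^{\mathrm i a^\ts x}\bigr|\le\exp\bigl(-\eta\|a\|_\T^2\bigr)\qquad\text{for all }a\in\R^{d+1}.
\end{equation}
The matrix $X$ is \emph{$(\eta,\gamma)$-diffuse} if $P_X\approx_\gamma\cD$ for some $\eta$-diffuse $\cD$.
\end{definition}

This property does not involve the labels. For an example, let $\zeta\in\{0,1\}$ take each value with probability at least $q$. Then
\[
|\E e^{\mathrm i u\zeta}|^2\le1-2q\sin^2(u/2)\le\exp\bigl(-2q\dist(u,2\pi\Z)^2/\pi^2\bigr).
\]
A product of such bits is therefore $(q/10)$-diffuse, and so is every mixture of such products.

Next, consider a binary Markov random field whose graph has a proper coloring with $m$ colors and whose single-site conditional probabilities lie in $[q,1-q]$. It is $(q/(10m))$-diffuse. Indeed, some color class carries a $1/m$ fraction of $\|a\|_\T^2$, and its coordinates are independent given the others. Lemma~\ref{lem:vc} will show that a matrix with sufficiently many independent rows from a diffuse distribution is diffuse.

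\subsection{Main Algorithm}

\begin{algorithm}[tb]
\caption{Sampled logistic regression}\label{alg:main}
\textbf{Input:} $X$, access to $y$, a sample size $s$, and probabilities $\pi_i\ge1/(2n)$.
\begin{algorithmic}[1]
\State Draw $i_1,\dots,i_s$ independently from $\pi$ and read their labels.
\State Write $\E_S\varphi=\frac1s\sum_{l=1}^s\varphi_{i_l}/(n\pi_{i_l})$ and $\cL_S(\beta)=\E_S\ell(\beta)$.
\State \textbf{return} any $\hat\beta$ with $\cL_S(\hat\beta)\le\inf_\beta\cL_S(\beta)+s^{-2}$, together with $p(\hat\beta)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} samples and rescales rows as in \cite{CR}. One may take $\pi$ uniform, or equal to the average of the uniform and leverage score distributions. The tolerance $s^{-2}$ allows an inexact solver, and it keeps the output well defined when the sample is separable. We write $P_S$ for the measure underlying $\E_S$. Its total mass is at most $2$.

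Fix $0<\ve\le1/4$ and set
\[
L=\log(1/\ve),\qquad \gamma=c_0\ve^2/L,\qquad Q=(ML/\eta)^{L/\eta}.
\]
Each of $M$, $1/\eta$ and $1/\ve$ is at most $Q$.

\begin{theorem}\label{thm:main}
Let $X$ be $(\eta,\gamma)$-diffuse with rows in $\cB$, and let $y\in\{0,1\}^n$ be any label vector whose MLE exists. If
\begin{equation}\label{eq:s}
s\ \ge\ C_0\,\frac{M^2}{\eta}\cdot\frac{d\,L^3}{\ve^2}+Q^{C_0},
\end{equation}
then, with probability at least $9/10$, every possible output of Algorithm~\ref{alg:main} satisfies
\[
\|p(\hat\beta)-p^*\|_2\le\ve\sqrt n .
\]
\end{theorem}

\begin{corollary}\label{cor:flip}
Let $X_0\in\{0,1\}^{n\times d}$ be arbitrary, let $0<q\le1/2$, and put $K=L/q$. Form $X$ by flipping each entry of $X_0$ independently with probability $q$ and adding a column of ones. Suppose that
\[
n\ \ge\ s\ \ge\ C\,\frac{dL^3}{q\ve^2}+K^{CK}.
\]
With probability at least $1-\exp(-c\ve^2n/L)$ over the flips, the conclusion of Theorem~\ref{thm:main} holds for every $y$ whose MLE exists.
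\end{corollary}

We also recover the two inequalities sought in \cite{CR}.

\begin{corollary}\label{cor:rel}
Suppose that $\|y-p^*\|_2\ge\rho_0\sqrt n$ for some $\rho_0>0$, and that the hypotheses of Theorem~\ref{thm:main} hold with $\ve\rho_0$ in place of $\ve$. With probability at least $9/10$,
\[
\bigl|\,\|y-p(\hat\beta)\|_2-\|y-p^*\|_2\bigr|\le\|p(\hat\beta)-p^*\|_2\le\ve\,\|y-p^*\|_2 .
\]
\end{corollary}
\begin{proof}
The first inequality is the triangle inequality, and the second is Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Structural Conditions}

Put $R=Q^{C_1}\sqrt d$. For a finite set $\cA\subset\R^{d+1}$, let $\cW(\cA)$ be the set of vectors $w$ with $\|w\|_1\le R$ that can be written as
\[
w=a+z+b,\qquad a\in\cA,\quad |\mathrm{supp}(z)|\le Q^{C_1},\quad \|b\|_2\le C_1\sqrt{L/\eta}.
\]
Our two conditions on the sample are
\begin{gather}
P_S\approx_\gamma P_X\quad\text{and}\quad\cL_S(\beta^*)\le50\,\cL^*,\label{eq:cond1}\\
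\E_S[r\,w^\ts x]\le\frac{c_0\ve}{L}\,\rho+\gamma^2\bigl(1+\E_S|r\,w^\ts x|\bigr)\quad\text{for all }w\in\cW(\cA).\label{eq:cond2}
\end{gather}

\begin{proposition}\label{prop:struct}
Under the hypotheses of Theorem~\ref{thm:main}, there is a set $\cA$ of at most $Q^{C_1}$ vectors, not depending on the sample, such that eqns.~\eqref{eq:cond1} and \eqref{eq:cond2} imply eqn.~\eqref{eq:goal} for every possible output $\hat\beta$.
\end{proposition}

\section{Proof of Proposition~\ref{prop:struct}}\label{sec:proof}

Fix an $\eta$-diffuse $\cD$ with $P_X\approx_\gamma\cD$. Define
\[
\Delta=\hat\beta-\beta^*,\qquad
h(x)=\sigma(\hat\beta^\ts x)-\sigma(\beta^{*\ts}x),\qquad
\omega(x)=\sigma'(\beta^{*\ts}x),\qquad V=\E_\cD\,\omega .
\]
The function $h$ has the sign of $\Delta^\ts x$. Since $0<\sigma'\le1/4$ and $|(\log\sigma')'|\le1$,
\begin{equation}\label{eq:h}
\tfrac12\,\omega\,\min\{|\Delta^\ts x|,1\}\le\omega\,\bigl(1-e^{-|\Delta^\ts x|}\bigr)\le|h|\le\min\{|\Delta^\ts x|,1\}.
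\end{equation}
Our first lemma moves expectations between $\cD$, $P_X$ and $P_S$.

\begin{lemma}\label{lem:transfer}
Let $P\approx_\gamma P'$ and $t>0$. If $\varphi$ is $h^2$, $\omega$, or $\omega\one\{|\Delta^\ts x|\ge t\}$, then $\E_P\varphi\le4\E_{P'}\varphi+2\gamma$.
\end{lemma}
\begin{proof}
It suffices to write $\varphi$ as a nonnegative mixture, of total mass at most $2$, of indicators of intersections of at most three halfspaces. For $p,p'\in[0,1]$,
\[
(p-p')^2=2\iint_{0<u<u'<1}\bigl(\one\{p\le u,\ p'>u'\}+\one\{p'\le u,\ p>u'\}\bigr)\,du\,du' ,
\]
which handles $h^2$. For the other two functions, use $\omega=\int_0^{1/4}\one\{\omega>u\}\,du$. Each set $\{\omega>u\}$ is an intersection of two halfspaces, and $\{|\Delta^\ts x|\ge t\}$ is a disjoint union of two halfspaces.
\end{proof}

By Lemma~\ref{lem:transfer} and eqn.~\eqref{eq:cond1}, it is enough to prove
\begin{equation}\label{eq:suffices}
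\E_Sh^2\le\ve^2/8 .
\end{equation}
If $\cL^*\le\ve^2/1000$, we take $\cA=\emptyset$, because
\[
\E_Sh^2\le\E_S|y-p(\hat\beta)|+\E_S|r|\le2\cL_S(\beta^*)+s^{-2}\le\ve^2/8 .
\]
From now on we assume $\cL^*>\ve^2/1000$. In this case the loss has some curvature at $\beta^*$, however large $\beta^*$ is.

\begin{lemma}\label{lem:curv}
We have $\ve^2\le CLV$ and $\rho^2\le CLV$.
\end{lemma}
\begin{proof}
Let $z=\beta^{*\ts}x$. Eqn.~\eqref{eq:normal} gives $\E_X[yz]=\E_X[p^*z]$. Hence
\begin{equation}\label{eq:entropy}
\cL^*=\E_X\,\mathsf H(p^*),\qquad\text{where }\mathsf H(p)=-p\log p-(1-p)\log(1-p).
\end{equation}
Now $\mathsf H(\sigma(z))\le(1+|z|)e^{-|z|}$ and $\sigma'(z)\ge e^{-|z|}/4$. Splitting at $|z|=CL$ gives $\mathsf H(p^*)\le CL\omega+\ve^2/4000$. By Lemma~\ref{lem:transfer},
\[
\cL^*\le CL(4V+2\gamma)+\ve^2/4000\le CLV+\cL^*/2
\]
for small $c_0$. Thus $\cL^*\le CLV$. Finally, $\ve^2\le1000\,\cL^*$ and $\rho^2\le\cL^*$.
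\end{proof}

The next lemma says that, modulo $2\pi$ and short vectors, only a few linear forms can be nearly constant where the curvature lives. The proof is a standard almost-orthogonality argument.

\begin{lemma}\label{lem:spec}
Let $\tau^2=\eta^{-1}\log(18/V)$. There is a set $\cA\subset\{0\}\times[-\pi,\pi]^d$ with $|\cA|\le18/V$ such that, whenever $|\E_\cD[\omega e^{\mathrm i v^\ts x}]|\ge V/3$, some $a\in\cA$ satisfies $\|v-a\|_\T\le\tau$.
\end{lemma}
\begin{proof}
Let $v^{(1)},\dots,v^{(m)}$ satisfy this inequality and have pairwise $\|\cdot\|_\T$-distances greater than $\tau$. For suitable unit complex numbers $\theta_l$, the Cauchy--Schwarz inequality and eqn.~\eqref{eq:diffuse} give
\[
\Bigl(\frac{mV}3\Bigr)^2\le\Bigl|\E_\cD\Bigl[\omega\sum_l\theta_le^{\mathrm i v^{(l)\ts}x}\Bigr]\Bigr|^2\le V\Bigl(m+\frac{m^2V}{18}\Bigr).
\]
Hence $m\le18/V$. Take a maximal such family, set its zeroth coordinates to $0$, and reduce the others modulo $2\pi$.
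\end{proof}

This is the set $\cA$ of the proposition. Our last lemma shortens a linear form that has a nonnegligible chance of being small. It is proved in Appendix~\ref{app:clip}.

\begin{lemma}\label{lem:clip}
Let $0<\alpha\le1$, $T\ge1$ and $k=\lceil\eta^{-1}\log(14/\alpha)\rceil$. Suppose that $\cD(|v^\ts x|\le1)\ge\alpha$, and let $J=\{j\ge1:|v_j|>1\}$. Then:
\begin{enumerate}
\item[(a)] $\sum_{j\ge1}\min\{v_j^2,1\}\le16\pi/(\eta\alpha^2)$.
\item[(b)] There is a vector $w$ that agrees with $v$ outside $J\cup\{0\}$ and has $\|w\|_1\le(kM)^{Ck}\,T\sqrt d$, such that for every $x\in\cB$ the numbers $w^\ts x$ and $v^\ts x$ have the same sign and
\[
\min\{|v^\ts x|,T\}\le|w^\ts x|\le|v^\ts x| .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{prop:struct}.}
Put $\Gamma=\ve\sqrt{V/L}\le1$. Lemma~\ref{lem:curv} gives
\begin{equation}\label{eq:Gamma}
\ve\rho/L\le C\Gamma,\qquad\gamma\le Cc_0\Gamma,\qquad\Gamma\le CV .
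\end{equation}

\emph{Step 1: the test vector.} Let $t$ be the smallest number with
\[
t\ge\ve^2\qquad\text{and}\qquad\E_\cD\bigl[\omega\one\{|\Delta^\ts x|>t\}\bigr]\le V/8 ,
\]
and put $v=\Delta/t$. Since $\omega\le1/4$, we have $\cD(|v^\ts x|\le1)\ge V$. Let $J$ and $w$ be given by Lemma~\ref{lem:clip} with $\alpha=V$ and $T=\ve^{-2}$. Here $k\le CL/\eta$, so $\|w\|_1\le Q^C\sqrt d$ and $|J|\le Q^C$.

We also have $\E_\cD[\omega\cos(v^\ts x)]\ge(\frac78\cos1-\frac18)V\ge V/3$. By Lemma~\ref{lem:spec}, there are $a\in\cA$, integers $n_j$ and a vector $b$ with $b_0=0$ such that
\[
v_j=a_j+2\pi n_j+b_j\quad(j\ge1),\qquad\|b\|_2\le\tau\le C\sqrt{L/\eta}.
\]
If $|v_j|\le1$ and $|b_j|\le1$, then $|a_j+2\pi n_j|\le2<\pi$, which forces $n_j=0$. So $w-a-b$ has at most $1+|J|+\tau^2\le Q^C$ nonzero entries. For large $C_1$, we conclude that $|\cA|\le Q^{C_1}$ and $w\in\cW(\cA)$.

\emph{Step 2: the sampled normal equations.} Write $m^*=(2y-1)\beta^{*\ts}x$ and $\hat m=(2y-1)\hat\beta^\ts x$. At each observation,
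\[
r\,\Delta^\ts x=\sigma(-m^*)(\hat m-m^*)\ge-\hat m_--1\ge-\ell(\hat\beta)-1 .
\]
Since $\cL_S(\hat\beta)\le\cL_S(0)+1\le3$, this gives $\E_S(r\,\Delta^\ts x)_-\le5$. Lemma~\ref{lem:clip}(b) then gives $\E_S(r\,w^\ts x)_-\le5/t\le5/\ve^2$. Consequently
\[
\E_S|r\,w^\ts x|\le\E_S[r\,w^\ts x]+10/\ve^2 .
\]
Substituting this into eqn.~\eqref{eq:cond2} and using eqn.~\eqref{eq:Gamma}, we obtain
\[
\E_S[r\,w^\ts x]\le2c_0\ve\rho/L+2\gamma\le Cc_0\Gamma .
\]

The function $\lambda\mapsto\cL_S(\hat\beta+\lambda w)$ has second derivative at most $M^2R^2/2$, and its value at $0$ is within $s^{-2}$ of its infimum. Its derivative at $0$ therefore satisfies
\[
\bigl|\E_S[(y-p(\hat\beta))\,w^\ts x]\bigr|\le MR/s\le\gamma ,
\]
where we used $s\ge\sqrt d\,Q^{C_0/2}$. Now $h=r-(y-p(\hat\beta))$, and $h$ has the sign of $w^\ts x$. Hence
\begin{equation}\label{eq:key}
\E_S\bigl[|h|\min\{|v^\ts x|,T\}\bigr]\le\E_S[h\,w^\ts x]\le Cc_0\Gamma .
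\end{equation}

\emph{Step 3: the scale $t$ is small.} Suppose that $t>\ve^2$. By the minimality of $t$, we have $\E_\cD[\omega\one\{|\Delta^\ts x|\ge t\}]\ge V/8$. Two applications of Lemma~\ref{lem:transfer} give
\[
\E_S\bigl[\omega\one\{|\Delta^\ts x|\ge t\}\bigr]\ge\frac{V/8-10\gamma}{16}\ge\frac V{160}.
\]
On this event $|v^\ts x|\ge1$, so eqns.~\eqref{eq:h} and \eqref{eq:key} yield $\min\{t,1\}\le Cc_0\Gamma/V$. For small $c_0$ the right side is less than $1$ and at most $\Gamma/V$. In all cases, therefore,
\[
t\le\max\{\ve^2,\Gamma/V\}.
\]

\emph{Step 4: conclusion.} Since $tT\ge1$, eqn.~\eqref{eq:h} gives $|h|\le t\min\{|v^\ts x|,T\}$. By eqn.~\eqref{eq:key},
\[
\E_Sh^2\le Cc_0\Gamma t\le Cc_0\max\{\ve^2\Gamma,\ \Gamma^2/V\}\le Cc_0\ve^2 .
\]
For small $c_0$ this is eqn.~\eqref{eq:suffices}. \hfill$\square$

\section{Satisfying the Structural Conditions}\label{sec:satisfy}

The first condition follows from a relative deviation bound of Vapnik--Chervonenkis type \cite{AS}. Appendix~\ref{app:vc} proves the version that we need.

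\begin{lemma}\label{lem:vc}
Let $(x^{(l)},\lambda_l)$, $l=1,\dots,N$, be independent random pairs with $x^{(l)}\in\{1\}\times\R^d$ and $\lambda_l\in[0,2]$. Put $P_N(H)=\frac1N\sum_l\lambda_l\one\{x^{(l)}\in H\}$ and $\bar P=\E P_N$. If $N\ge Cd\log(1/\gamma)/\gamma$, then $P_N\approx_\gamma\bar P$ with probability at least $1-e^{-N\gamma/100}$.
\end{lemma}

For the second condition, bounding each coordinate of the sampled gradient would lose a factor of $R$. We use its variance instead, and we treat the directions of largest variance separately. This removes all dependence on the correlations between predictors.

\begin{lemma}\label{lem:cond2}
Let $\cA$ be a fixed set of at most $Q^{C_1}$ vectors. If $s$ satisfies eqn.~\eqref{eq:s}, then eqn.~\eqref{eq:cond2} holds with probability at least $0.96$.
\end{lemma}
\begin{proof}
Put $g=\E_S[rx]$, $\Sigma=\E_X[r^2xx^\ts]$ and $\|u\|_\Sigma^2=u^\ts\Sigma u$. Then $\tr\Sigma\le2M^2d\rho^2$. By eqn.~\eqref{eq:normal}, $g^\ts u$ is an average of $s$ independent centered variables. Each has variance at most $2\|u\|_\Sigma^2$ and absolute value at most $2M\|u\|_1$.

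Let $D=\lceil2Q^{C_1}\log(d+2)\rceil$. Consider the subspaces $E$ spanned by one element of $\cA$ and at most $Q^{C_1}$ coordinate vectors. There are at most $e^D$ of them, and each has dimension at most $D$. Let $F$ be spanned by $D$ leading eigenvectors of $\Sigma$, with $F=\R^{d+1}$ if $D>d$. We use three events.

First, $\E\|g\|_2^2\le2\tr\Sigma/s$. So with probability at least $0.98$,
\begin{equation}\label{eq:e1}
\|g\|_2\le10\sqrt{\tr\Sigma/s}.
\end{equation}

Second, define the norm $\psi(u)=\sqrt{D/s}\,\|u\|_\Sigma+(DM/s)\|u\|_1$. By Bernstein's inequality, a fixed $u$ has $g^\ts u>20\psi(u)$ with probability at most $e^{-10D}$. The $\psi$-unit ball of $E+F$ has a $\frac12$-net of size at most $5^{2D}$. By a union bound, with probability at least $0.99$,
\begin{equation}\label{eq:e2}
g^\ts u\le40\,\psi(u)\qquad\text{for all $E$ and all }u\in E+F .
\end{equation}

Third, by Hoeffding's inequality, with probability at least $0.99$ all entries of $\Sigma-\E_S[r^2xx^\ts]$ have absolute value at most $CM^2\sqrt{\log(d+2)/s}$. Since $s\ge d$, every $w$ with $\|w\|_1\le R$ then satisfies
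\begin{equation}\label{eq:e3}
\begin{aligned}
\|w\|_\Sigma^2&\le MR\,\E_S|r\,w^\ts x|+CM^2R^2\sqrt{\log(d+2)/s}\\
&\le Q^C\sqrt{d\log(d+2)}\,\bigl(1+\E_S|r\,w^\ts x|\bigr).
\end{aligned}
\end{equation}

Now take $w\in\cW(\cA)$. It lies within distance $C_1\sqrt{L/\eta}$ of some $E$. Let $b$ be its orthogonal projection onto $(E+F)^\perp$. Then $\|b\|_2\le C_1\sqrt{L/\eta}$, and $b\perp F$ gives $\|b\|_\Sigma^2\le\|b\|_2^2\tr\Sigma/D$. Apply eqn.~\eqref{eq:e1} to $g^\ts b$ and eqn.~\eqref{eq:e2} to $w-b$:
\[
g^\ts w\le50\sqrt{\frac{\tr\Sigma}s}\,\|b\|_2+40\sqrt{\frac Ds}\,\|w\|_\Sigma+\frac{40DM}s\bigl(\|w\|_1+\|b\|_1\bigr).
\]
The first term is at most $CM\rho\sqrt{dL/(\eta s)}$, which is at most $c_0\ve\rho/L$ by eqn.~\eqref{eq:s}. By eqn.~\eqref{eq:e3}, the other two sum to at most $(\sqrt\delta+\delta)(1+\E_S|r\,w^\ts x|)$, where
\[
\delta=Q^C\sqrt d\,\log^2(d+2)/s .
\]
Since $s\ge\max\{d,Q^{C_0}\}\ge d^{3/4}Q^{C_0/4}$, we have $\delta\le\gamma^4/4$ for large $C_0$. This proves eqn.~\eqref{eq:cond2}.
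\end{proof}

\subsection{Sample Complexity}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Since $d\log(1/\gamma)/\gamma=O(dL^2/\ve^2)$, Lemma~\ref{lem:vc} gives $P_S\approx_\gamma P_X$ with probability at least $0.99$. Markov's inequality gives $\cL_S(\beta^*)\le50\cL^*$ with probability at least $0.98$. Together with Lemma~\ref{lem:cond2}, both structural conditions hold with probability at least $0.93$. Proposition~\ref{prop:struct} finishes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:flip}.}
The rows of $X$ are independent. The average of their laws is a mixture of products, so it is $(q/10)$-diffuse by Section~\ref{sec:diffuse}. By Lemma~\ref{lem:vc}, $X$ is $(q/10,\gamma)$-diffuse with the stated probability. This event does not involve $y$. Apply Theorem~\ref{thm:main} with $M=1$, noting that $Q\le K^{CK}$. \hfill$\square$

\begin{remark}[Continuous predictors]\label{rem:cont}
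The integrality of $X$ is used only in Lemma~\ref{lem:clip}(b). Suppose instead that the predictors lie in $[-M,M]$, and that the $\eta$-diffuse distribution $\cD$ gives each predictor a conditional density of at most $1/\eta$ given the others. An arbitrary bounded matrix plus independent uniform noise is of this kind. Then $\cD(|v^\ts x|\le1)\ge\alpha$ forces $|v_j|\le2/(\eta\alpha)$ for $j\ge1$, and $|v_0|\le1+M\sum_{j\ge1}|v_j|$. With part (a), this gives $\|v\|_1\le(M/(\eta\alpha))^C\sqrt d$, so we may take $w=v$. Everywhere else, $Q$ only serves to bound polynomials in $M$, $1/\eta$ and $1/\ve$. Theorem~\ref{thm:main} thus holds for these designs with $Q=M/(\eta\ve)$.
\end{remark}

\noindent\textbf{Running Time.}
With uniform $\pi$, computing $\hat\beta$ touches only $s$ rows. One iteration of iteratively reweighted least squares then costs $O(sd^2)$ instead of $O(nd^2)$. The theorem applies to any solver that reaches the tolerance $s^{-2}$. We do not bound the number of iterations that a particular solver needs.

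\section{Lower Bounds}\label{sec:lower}

We now allow any randomized algorithm that reads all of $X$, queries at most $s$ labels adaptively, and outputs a vector $\hat p\in\R^n$. Say that it \emph{solves} $X$ if, for every $y$ whose MLE exists, $\|\hat p-p^*\|_2\le\ve\sqrt n$ with probability at least $9/10$.

\begin{theorem}\label{thm:lower}
Let $0<\ve\le c$, $0\le q\le1/2$ and $K_*=\min\{d,\ q^{-1}\log(1/\ve)\}$, with $K_*=d$ if $q=0$. Suppose that, for all large $n$ and all $X_0\in\{0,1\}^{n\times d}$, an algorithm solves the flipped matrix $X$ with probability at least $0.99$ over the flips. Then
\[
s\ \ge\ c\,\bigl(d/\ve^2+K_*^{\,cK_*}\bigr).
\]
\end{theorem}

Taking $q=0$ and a small constant $\ve$ shows that no algorithm attains eqn.~\eqref{eq:relative} on all inputs with $\mathrm{poly}(d,1/\ve)$ labels.

\begin{proof}
Recode the predictors as $\pm1$, which does not change $p^*$. Let $\cU$ be the uniform distribution on $\{1\}\times\{\pm1\}^d$. In each construction below we let $n\to\infty$. The distribution $P_X$ converges to a distribution $\cD\ge\cU/2$, and the labels are drawn independently, with a probability in $(0,1)$ that depends only on the row. The limiting loss is strictly convex and coercive. So the MLE exists with probability tending to one, and it converges to the minimizer of that loss. The algorithm succeeds with overall probability at least $0.89-o(1)$.

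\emph{The term $d/\ve^2$.} Take $\cD=\cU$. Let $\theta=100\ve\le1/2$, draw $b\in\{\pm1\}^d$ uniformly, and give row $x$ the label $1$ with probability $\sigma(\theta\sum_{j\ge1}b_jx_j/\sqrt d)$. By eqn.~\eqref{eq:normal}, $\E_X[p^*x_j]=\E_X[yx_j]\to b_j\chi$, where
\[
\chi=\tfrac12\E\bigl[\sigma(Z+\theta/\sqrt d)-\sigma(Z-\theta/\sqrt d)\bigr]
\]
and $Z$ is centered with variance at most $1/4$. Chebyshev's inequality gives
\[
\chi\ge\tfrac34\,\sigma'(\tfrac32)\,\theta/\sqrt d\ge10\ve/\sqrt d .
\]
Estimate $b_j$ by the sign of $\E_X[\hat p\,x_j]$. Since $X^\ts X/n\to I$, a successful run gets at most $(0.01+o(1))d$ signs wrong. The expected fraction of wrong signs is therefore less than $1/4$.

On the other hand, changing one $b_j$ moves every logit by $2\theta/\sqrt d$. Each query then contributes at most $\theta^2/(2d)$ to the Kullback--Leibler divergence between the two transcripts. By Pinsker's inequality, each sign is wrong with probability at least $\frac12(1-\frac12\sqrt{s\theta^2/d})$. Hence $s\ge d/\theta^2$.

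\emph{The term $K_*^{cK_*}$.} We may assume that $K_*$ exceeds a large constant. Let $k$ be the largest power of two with $k\le K_*/8$. By H{\aa}stad's theorem \cite{Has}, there is a threshold function $f:\{\pm1\}^k\to\{\pm1\}$ such that every representation of $f$ with integer weights has a weight of size at least $k^{ck}$. If $f(x)\beta^\ts x\ge1$ for all $x$, then rounding $(k+2)\beta$ gives such a representation. So $\|\beta\|_\infty\ge W$ for some $W=k^{\Omega(k)}$.

By the minimax theorem, there is a distribution $\cP$ with
\begin{equation}\label{eq:minimax}
\E_\cP[f(x)\,\beta^\ts x]\le\|\beta\|_\infty/W\qquad\text{for all }\beta .
\end{equation}
Extend $\cP$ to $d$ predictors by independent uniform signs, which preserves this inequality. Let the row distribution of $X_0$ converge to $(\cP+\cU)/2$. After the flips,
\[
\cD\ge\cU/2\qquad\text{and}\qquad\cD\ge\lambda\cP,\qquad\text{where }\lambda=\tfrac12(1-q)^k\ge\tfrac12\ve^{1/4}.
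\]

Put $\bar f=(1+f)/2$. Label each row by $\bar f$, and reverse each label independently with probability $\nu\le1/2$. With $\phi(u)=\log(1+e^{-u})$, the limiting loss is
\[
\cL_\nu(\beta)=\E_\cD\bigl[(1-\nu)\,\phi(f\beta^\ts x)+\nu\,\phi(-f\beta^\ts x)\bigr]\ge\nu\,\E_\cD|\beta^\ts x|\ge\tfrac\nu2\|\beta\|_\infty .
\]
Let $\beta_\nu$ be its minimizer and $p_\nu$ the corresponding probabilities. Comparison with $\beta=0$ gives $\|\beta_\nu\|_\infty\le2/\nu$.

Choose $\nu=2/W$. Eqn.~\eqref{eq:minimax} gives $\E_\cP[f\beta_\nu^\ts x]\le1$, so by Jensen's inequality $\cL_\nu(\beta_\nu)\ge\lambda\phi(1)/2\ge0.15\lambda$. As in eqn.~\eqref{eq:entropy}, this loss equals $\E_\cD\mathsf H(p_\nu)$. Since $\mathsf H(p)\le2\sqrt{p(1-p)}\le2|p-\bar f|^{1/2}$,
\[
\|p_\nu-\bar f\|_{L^2(\cD)}\ge(0.075\lambda)^2\ge\sqrt\ve/800\ge4\ve .
\]
As $\nu'\to0$, the minimum of $\cL_{\nu'}$ tends to $0$, because $f$ is a threshold function. Fix $0<\nu'<\nu$ with $\|p_{\nu'}-\bar f\|_{L^2(\cD)}\le\ve$. The two fits are at distance at least $3\ve$, so with probability tending to one no output is correct for both.

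Couple the runs for $\nu$ and $\nu'$ with the run on the labels $\bar f$, using the same $X$ and the same internal randomness. Each of the two differs from that run with probability at most $s\nu$. Hence $2s\nu\ge2(0.89)-1-o(1)$, and so $s\ge W/6$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that sampling approximates the estimated probabilities of logistic regression for all labels at the rate $\widetilde O(d/\ve^2)$, provided that the design contains some independent noise. For binary predictors the price is an additive term $K^{\Theta(K)}$ that does not depend on $d$. Without noise, no polynomial sample size is possible.

Several questions remain. The leading terms of our upper and lower bounds differ by the factor $q^{-1}\log^3(1/\ve)$, and we do not know how much of it is needed. We have not determined the best polynomial in Remark~\ref{rem:cont}. Finally, Step~2 of the proof uses the nonnegativity of the sampling weights, so the question of \cite{CR} about oblivious random projections is not settled here.

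\appendix

\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

We use $1/\eta\le k$ and $1/\alpha\le e^k$ without comment. The function
\[
\Phi(u)=\Bigl(\frac{\sin(u/2)}{u/2}\Bigr)^2=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi u}\,d\xi
\]
is nonnegative, and it is at least $0.9$ on $[-1,1]$. Taking the expectation of $\Phi(v^\ts x)$ and using eqn.~\eqref{eq:diffuse} gives Esseen's bound
\begin{equation}\label{eq:esseen}
\int_{-1}^1\exp\bigl(-\eta\|\xi v\|_\T^2\bigr)\,d\xi\ge\alpha/2 .
\end{equation}

\begin{proof}[Proof of Part (a)]
Let $m_j=\min\{v_j^2,1\}$ and $\Lambda=\sum_{j\ge1}m_j$, and assume $\Lambda>0$. For each $j$ with $m_j>0$,
\[
\int_{-1}^1\exp\bigl(-\eta\Lambda\dist(\xi v_j,2\pi\Z)^2/m_j\bigr)\,d\xi\le2\sqrt{\pi/(\eta\Lambda)}.
\]
Indeed, if $|v_j|\le1$, the integrand is $e^{-\eta\Lambda\xi^2}$. Otherwise, substitute $u=\xi v_j$ and cover the range of $u$ by at most $2|v_j|$ periods. By H\"older's inequality with exponents $\Lambda/m_j$, the left side of eqn.~\eqref{eq:esseen} obeys the same bound. Hence $\Lambda\le16\pi/(\eta\alpha^2)$.
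\end{proof}

For part (b), we first show that the large coefficients lie near a rational subspace of low dimension and small height.

\begin{lemma}\label{lem:lattice}
There is an integer matrix $A\in\Z^{J\times l}$ of rank $l\le k$ such that
\[
\det(A^\ts A)\le k^{Ck}\qquad\text{and}\qquad\dist(v_J,\col A)\le k^{Ck}.
\]
We allow $l=0$, in which case $\col A=\{0\}$ and the determinant is $1$.
\end{lemma}
\begin{proof}
\emph{Few generators.} Let $I\subseteq J$ be maximal subject to $|\sum_{i\in I}\epsilon_iv_i|>1$ for all nonzero $\epsilon\in\{0,\pm1\}^I$. Since $\eta\le1/4$, we have $\exp(-\eta\dist(u,2\pi\Z)^2)\le1-\eta+\eta\cos u$ for all real $u$. The density $\Phi/(2\pi)$ is at least $1/7$ on $[-1,1]$, and its Fourier transform vanishes outside $[-1,1]$. By eqn.~\eqref{eq:esseen} and the choice of $I$,
\[
\frac\alpha{14}\le\int_\R\frac{\Phi(\xi)}{2\pi}\prod_{i\in I}\bigl(1-\eta+\eta\cos(\xi v_i)\bigr)\,d\xi=(1-\eta)^{|I|}.
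\]
Thus $|I|\le k$. By maximality, there are $\epsilon_{ji}\in\{0,\pm1\}$ with
\begin{equation}\label{eq:span}
\Bigl|v_j-\sum_{i\in I}\epsilon_{ji}v_i\Bigr|\le1\qquad\text{for all }j\in J .
\end{equation}

\emph{Many lattice points near a line.} By eqn.~\eqref{eq:esseen}, the set of $\xi\in[-1,1]$ with $\|\xi v\|_\T^2\le k$ has measure at least $\alpha/2-\alpha/7\ge\alpha/4$. Divide $\R/2\pi\Z$ into $7k$ equal arcs. Classify these $\xi$ by their sign and by the arcs that contain $\xi v_i$ for $i\in I$. Some class has measure at least
\[
\kappa=\tfrac\alpha8(7k)^{-k}\ge k^{-Ck}.
\]
Subtract one element of that class from all of its elements, and call the result $G$. Then $0\in G\subseteq[-1,1]$. Every $\xi\in G$ satisfies $\|\xi v\|_\T\le2\sqrt k$, and there are integers $n_i$ with $|\xi v_i-2\pi n_i|\le1/k$ for $i\in I$.

Define $z(\xi)\in\Z^J$ by $z_j(\xi)=\sum_{i\in I}\epsilon_{ji}n_i$. All these vectors lie in one subspace of dimension at most $k$. Eqn.~\eqref{eq:span} gives $|\xi v_j-2\pi z_j(\xi)|\le2<\pi$, so $2\pi z(\xi)$ is the point of $2\pi\Z^J$ nearest to $\xi v_J$. With $u=v_J/(2\pi)$, it follows that
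\begin{equation}\label{eq:near}
\|\xi u-z(\xi)\|_2\le\sqrt k\qquad\text{for all }\xi\in G .
\end{equation}

\emph{Counting.} If $\|u\|_2\le4k^{3/2}/\kappa$, take $l=0$. Otherwise, let $Z=\{z(\xi):\xi\in G\}$. By eqn.~\eqref{eq:near}, each element of $Z$ arises only from $\xi$ in an interval of length $2\sqrt k/\|u\|_2$. Hence
\[
|Z|\ge\kappa\|u\|_2/(2\sqrt k)\ge2k .
\]
Let the columns of $A$ be a basis of the lattice $\Z^J\cap\mathrm{span}\,Z$, and let $l\le k$ be its rank. Since $0\in Z$, the convex hull of $Z$ has dimension $l$. It can be triangulated into at least $|Z|-l$ lattice simplices, which gives Blichfeldt's inequality \cite{Bli}:
\[
\mathrm{vol}_l(\mathrm{conv}\,Z)\ge\frac{|Z|-l}{l!}\sqrt{\det(A^\ts A)}.
\]
Project eqn.~\eqref{eq:near} onto $\col A$. The hull then lies within distance $\sqrt k$ of a segment of length at most $2\|u\|_2$, so its volume is at most $4\|u\|_2(2\sqrt k)^{l-1}$. Using $|Z|-l\ge|Z|/2$, we get
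\[
\sqrt{\det(A^\ts A)}\le8\,l!\,(2\sqrt k)^l/\kappa\le k^{Ck}.
\]
Finally, some $\xi\in G$ has $|\xi|\ge\kappa/3$, so eqn.~\eqref{eq:near} gives $\dist(u,\col A)\le3\sqrt k/\kappa$.
\end{proof}

\begin{proof}[Proof of Part (b)]
Pad $A$ with zero rows to $d+1$ rows, and add the zeroth coordinate vector as a column. The resulting integer matrix $\tilde A$ has rank $l+1$ and $\det(\tilde A^\ts\tilde A)=\det(A^\ts A)$. By Lemma~\ref{lem:lattice} and part (a),
\[
v=\tilde A\bar\theta+e\qquad\text{with}\qquad\|e\|_2\le k^{Ck}.
\]
Put $B=T+M\|e\|_1$. Consider the polyhedron of all $\theta\in\R^{l+1}$ that satisfy, for each $x\in\cB$,
\[
\begin{cases}
x^\ts\tilde A\theta=x^\ts\tilde A\bar\theta&\text{if }|x^\ts\tilde A\bar\theta|\le B,\\
x^\ts\tilde A\theta\ge B&\text{if }x^\ts\tilde A\bar\theta>B,\\
x^\ts\tilde A\theta\le-B&\text{if }x^\ts\tilde A\bar\theta<-B.
\end{cases}
\]
It contains $\bar\theta$. It contains no line, because $\cB$ spans $\R^{d+1}$. Hence $\bar\theta=\theta^\circ+\theta'$, where $\theta^\circ$ is a convex combination of vertices and $\theta'$ lies in the recession cone. Define
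\[
w=v-\tilde A\theta'=\tilde A\theta^\circ+e .
\]
This vector agrees with $v$ outside $J\cup\{0\}$. In the first case above, $w^\ts x=v^\ts x$. In the second, $x^\ts\tilde A\theta'\ge0$ and $x^\ts\tilde A\theta^\circ\ge B$, so $T\le w^\ts x\le v^\ts x$. The third case is symmetric.

It remains to bound the norm. Let $Y$ be any $(l+1)\times(d+1)$ matrix with rows in $\cB$. The maximal minors of $\tilde A$ are integers, so the sum of their absolute values is at most the sum of their squares, which is $\det(A^\ts A)$. The Cauchy--Binet formula and Hadamard's inequality give
\[
|\det(Y\tilde A)|\le\bigl(M\sqrt{l+1}\bigr)^{l+1}\det(A^\ts A)\le(kM)^{Ck}.
\]
At a vertex $\theta$, there is such a $Y$ with $\|Y\tilde A\theta\|_\infty\le B$ and with $\det(Y\tilde A)$ a nonzero integer. By Cramer's rule, for every $x\in\cB$ the row $x^\ts\tilde A$ is a combination of the rows of $Y\tilde A$ with coefficients of size at most $(kM)^{Ck}$. Therefore
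\[
\|\tilde A\theta\|_1=\max_{x\in\{1\}\times\{\pm1\}^d}|x^\ts\tilde A\theta|\le(kM)^{Ck}B .
\]
The same bound holds for $\theta^\circ$. Since $\|e\|_1\le k^{Ck}\sqrt d$, we conclude that $\|w\|_1\le(kM)^{Ck}\,T\sqrt d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:vc}}\label{app:vc}

Let $P_N'$ be an independent copy of $P_N$. For fixed $H$, the variance of $P_N'(H)$ is at most $2\bar P(H)/N$. So with probability at least $1/2$,
\[
|P_N'(H)-\bar P(H)|\le2\sqrt{\bar P(H)/N}\le\bar P(H)/4+\gamma/8 .
\]
Suppose that this holds for a set $H$ that violates $P_N\approx_\gamma\bar P$. Then the larger of $P_N(H)$ and $P_N'(H)$ exceeds twice the smaller by at least $\gamma/2$. With $m=P_N(H)+P_N'(H)$, this implies
\[
m\ge\gamma/2\qquad\text{and}\qquad|P_N(H)-P_N'(H)|\ge m/3 .
\]
Condition on both samples, and swap their $l$-th elements independently with probability $1/2$, which preserves the joint law. For fixed $H$, Hoeffding's inequality bounds the probability of the last event by $2e^{-N\gamma/72}$. By the Sauer--Shelah lemma, the sets $H$ have at most $(2eN/(d+1))^{3(d+1)}$ traces on the $2N$ points. The failure probability is thus at most
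\[
4\Bigl(\frac{2eN}{d+1}\Bigr)^{3(d+1)}e^{-N\gamma/72}\le e^{-N\gamma/100}
\]
when $N\ge Cd\log(1/\gamma)/\gamma$. \hfill$\square$

\end{document}
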